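# Optimally Fair Incentives for Early Arrival in All Monotone Games, with Budget Balance in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online cooperative game, players join one at a time and payments cannot be taken back. A Shapley-fair mechanism pays each player her Shapley value on average over arrival orders, but only one order takes place. Ge, Zhang and Zhao asked how close the realized payments can be to the Shapley value, and gave an answer for solvable 0-1 games. We answer the question for all monotone games when the budget must balance in expectation over a uniformly random order.

Our mechanism is Shapley-fair at every stage, never lowers a share, and incentivizes early arrival. Among all schemes with the first two properties, even those that know the whole game in advance, it minimizes every convex measure of every player's deviation from her Shapley value. It pays more than $1+\lambda$ times the value created with probability at most $e^{-\lambda}$. On submodular, supermodular and symmetric games it balances the budget in every order.

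In general the budget must be relaxed. If a Shapley-fair online mechanism never lowers a share, and its expected Shapley distance is always within a finite factor of the best exactly balanced scheme, then it overspends by a factor $\Omega(\log n)$ in some orders of some $n$-player games.

## Introduction

Startups and data-sharing consortia grow one member at a time. They must reward current members without knowing who will join later, and a poor reward rule makes it profitable to wait. Ge et al. (2024) modeled this as an online cooperative game with three requirements. Shares should never decrease, nobody should gain by arriving later, and each player's average share over arrival orders should be her Shapley value.

An average says little about the order that actually occurs. Ge, Zhang and Zhao (2026) therefore introduced the *Shapley distance*, the squared Euclidean distance between the realized shares and the Shapley value. On solvable 0-1 games, their Egalitarian Value-Sharing mechanism (EVS) minimizes its expectation among the budget-balanced mechanisms that meet the three requirements and two symmetry conditions.

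Most collaborations do not have 0-1 values. The usual route to general games is to decompose them into 0-1 games. This preserves linear axioms, but it does not preserve optimality, even for additive games. So the following question remained: *what is the fairest way to pay the players of a general monotone game online?*

We show that there is a single answer, provided the organizer of the collaboration needs to break even only on average. Our contributions are as follows.

- We define *Floor Value-Sharing* (FVS), which meets the three requirements on every monotone game and balances the budget in expectation. For each player and each convex loss, it is optimal among all schemes that are Shapley-fair at every stage and never lower a share. The competing schemes may know the future players and need not satisfy any incentive or symmetry condition (Theorems 2 and 3).
- We bound the organizer's risk. The total payment has an exponential tail that does not depend on the number of players, and it concentrates in large smooth games (Theorem 4). On submodular, supermodular and symmetric games it equals the value in every order. On these classes FVS therefore solves the original problem with no relaxation (Theorem 5).
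- We prove that a relaxation is necessary. Under exact budget balance, or any constant-factor cap on spending, no Shapley-fair online mechanism with non-decreasing shares approximates the optimal distance within any finite factor (Theorem 1).

**Preliminaries** gives the model and the earlier solutions. **Fairness in General Games** states the obstacle created by the budget. **The Mechanism for General Games** presents FVS and its properties. The theorems are proved in **The Proofs**.

### Related Work

**Incentives for Early Arrival.** Ge et al. (2024) characterized the 0-1 games in which the three requirements are compatible with exact budget balance. Zhang et al. (2025) showed that their cost-sharing counterparts are compatible for every monotone cost. Aziz, Guo and Sun (2025) studied participation axioms, and Zhao (2025) discussed applications. The closest work is Ge, Zhang and Zhao (2026), whose objective we adopt. Our results do not replace their theorem on 0-1 games when exact balance is required.

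**Dynamic Payments and Subsidies.** Sprumont (1990) showed that in supermodular games a player's Shapley value grows with the coalition, so it can be paid online. Lim (2026) designs payment flows for a known game that deter delay in expectation and stay close to marginal-contribution payments. Cheng and Tan (2026) subsidize Shapley cost shares to keep them stable and non-increasing. These works do not minimize the dispersion of Shapley-fair shares across orders.

**Running Maxima.** Our main tool comes from probability theory. Bank and El Karoui (2004) represent a process through the running maximum of an index related to that of Gittins (1979). El Karoui and Meziou (2008) use such a representation to find the least dispersed martingale above a given supermartingale. The proofs of Lemma 2 and Theorem 3 are finite versions of their arguments. Our observation is that this theory applies to a player's Shapley values when the arrival order is read backwards. The resulting index depends only on the players present, and its running maximum rewards early arrival automatically.

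## Preliminaries

### The Model

A game is a set $N$ of $n$ players with a function $v:2^N\to\mathbb R_{\ge0}$. Throughout, $v(\emptyset)=0$ and $v$ is *monotone*: $v(T)\le v(S)$ for $T\subseteq S$. The *local game* $v_{|S}$ is the restriction of $v$ to subsets of $S$.

Let $\Pi(S)$ be the set of orders of $S$. For $\sigma\in\Pi(S)$, let $S_k$ be the set of its first $k$ players and $\sigma_k$ their order. Random orders are always uniform. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and $S-i$ for $S\setminus\{i\}$.

For $i\in S$, put $\mathrm{MC}_i(S)=v(S)-v(S-i)$. If $i$ is in position $k$ of $\sigma$, her marginal contribution is $m_i(\sigma)=\mathrm{MC}_i(S_k)$. Her Shapley value (Shapley 1953) in $v_{|S}$ is $\mathrm{SV}_i(S)=\mathbb E_{\sigma\in\Pi(S)}[m_i(\sigma)]$. Conditioning on the last player gives

$$|S|\,\mathrm{SV}_i(S)=\mathrm{MC}_i(S)+\sum_{j\in S-i}\mathrm{SV}_i(S-j).\tag{1}$$

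We also use the balanced contributions identity (Myerson 1980):

$$\mathrm{SV}_i(S)-\mathrm{SV}_i(S-j)=\mathrm{SV}_j(S)-\mathrm{SV}_j(S-i).\tag{2}$$

**Definition 1 (Scheme and mechanism).** A *scheme* $\psi$ for $v$ specifies a cumulative share $\psi_i(\sigma)\ge0$ for all $S\subseteq N$, $\sigma\in\Pi(S)$ and $i\in S$. An *online mechanism* assigns a scheme to every game, so that the shares after $\sigma\in\Pi(S)$ depend only on $\sigma$ and $v_{|S}$.

A scheme may be tailored to the whole game, whereas an online mechanism sees only the players who have arrived.

**Definition 2 (Properties).** A scheme has one of the following properties if the stated condition holds for all $S\subseteq N$, $\sigma\in\Pi(S)$ and $i\in S$.

- *Online individual rationality* (OIR): $\psi_i(\sigma_k)\le\psi_i(\sigma)$ whenever $i\in S_k$.
- *Incentives for early arrival* (I4EA): moving $i$ later in $\sigma$, with the order of the others fixed, does not increase her share.
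- *Shapley-fairness* (SF): the average of $\psi_i$ over $\Pi(S)$ is $\mathrm{SV}_i(S)$.
- *Monotonicity on symmetric players* (MOS): $\psi_i(\sigma)\ge\psi_j(\sigma)$ if $i$ precedes $j$ and $v(T\cup\{i\})=v(T\cup\{j\})$ for all $T\subseteq S\setminus\{i,j\}$.
- *Budget balance* (BB): $\sum_{j\in S}\psi_j(\sigma)=v(S)$.

The properties are imposed on every $S$ because any arrival may be the last. Earlier work includes BB in the definition of a mechanism, and we list it separately. Note that SF already makes the *expected* total payment to $S$ equal to $v(S)$.

**Definition 3 (Ge, Zhang and Zhao 2026).** The expected *Shapley distance* of a scheme is

$$D(\psi)=\mathbb E_{\pi\in\Pi(N)}\sum_{i\in N}\big(\psi_i(\pi)-\mathrm{SV}_i(N)\big)^2 .$$

### The Early Solutions

A 0-1 game is *solvable* if it has a scheme satisfying BB, OIR, SF and I4EA. Let $S$ be the first prefix of value 1. The players $i\in S$ with $\mathrm{MC}_i(S)=1$ are *critical*. Ge et al. (2024) give the value to the first critical player. EVS divides it among the critical players as evenly as its axioms permit. A general game is handled by writing it as a positive combination of 0-1 games and adding up the shares.

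**Example 1.** The additive game $v(S)=|S|$ is the sum of the threshold games $\mathbf 1[|S|\ge k]$. In the $k$th of these, EVS gives $1/k$ to each of the first $k$ players. The $p$th arrival thus receives $\sum_{k=p}^n1/k$, and the distance is $n-\sum_{k=1}^n1/k$ in every order. Paying everybody 1 satisfies all five properties and has distance zero.

## Fairness in General Games

One might hope to repair Example 1 with a better budget-balanced mechanism. We show that this hope fails even on games where perfect fairness is attainable.

**Definition 4 (Ideal game).** A game is *ideal* if it has a scheme $\psi$ satisfying BB, OIR, SF, I4EA and MOS with $D(\psi)=0$.

Suppose a mechanism approximates the best distance attainable under these five properties within a finite factor, which may depend on $n$. Then it must have distance zero on every ideal game.

**Theorem 1.**

(a) There are two ideal five-player games such that no online mechanism is BB, OIR and SF with distance zero on both.

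(b) Suppose an online mechanism is OIR and SF with distance zero on every ideal game. Then for every integer $R\ge1$ there is a game with $n=3(2^R+R)$ players, and an order, in which the mechanism pays more than $\frac R6\,v(N)$.

The theorem does not require the mechanism to be I4EA. The obstacle is that a fixed budget forces somebody to absorb the randomness of the order, and the right choice depends on players who have not yet arrived.

We therefore let the organizer keep any surplus and cover any deficit. By SF she breaks even in expectation. In return, we ask for much more than a small total distance.

**Definition 5 (Fairest scheme).** An OIR and SF scheme $\phi$ for $v$ is *fairest* if, for every OIR and SF scheme $\psi$ for $v$, every player $i$ and every convex $h:\mathbb R\to\mathbb R$,

$$\mathbb E_\pi\, h\big(\phi_i(\pi)-\mathrm{SV}_i(N)\big)\le\mathbb E_\pi\, h\big(\psi_i(\pi)-\mathrm{SV}_i(N)\big).$$

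Equivalently, every risk-averse player weakly prefers $\phi$ to every other OIR and SF scheme, whatever her concave utility is.

## The Mechanism for General Games

When the coalition becomes $S$, SF determines how much more player $i$ must receive on average over the orders of $S$. It does not determine the orders in which she receives it. We pay it in the orders where she has received the least so far. This raises her share to a common floor.

**Definition 6 (Floor).** The *floor* $L_i(S)$ of $i\in S$ is defined by induction on $|S|$. For $\sigma\in\Pi(S)$, let

$$y_i(\sigma)=\max\{L_i(S_k):k<|S|,\ i\in S_k\},$$

with $y_i(\sigma)=-\infty$ if $i$ is last. Then $L_i(S)$ is the real number $x$ satisfying

$$\mathbb E_{\sigma\in\Pi(S)}\big[\max\{x,y_i(\sigma)\}\big]=\mathrm{SV}_i(S).\tag{3}$$

The left side is continuous and piecewise linear in $x$, with slope at least $1/|S|$. So the solution exists and is unique. It depends only on $v_{|S}$, and Lemma 2 below shows that it is nonnegative.

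> **Mechanism 1: Floor Value-Sharing (FVS)**
>
> **Input:** the local game $v_{|S}$ after an arrival, and the current shares (zero for the newcomer).
>
> 1. Compute $L_i(S)$ for every $i\in S$.
> 2. If the share of $i$ is below $L_i(S)$, raise it to $L_i(S)$.

From now on $\phi$ denotes FVS, so that

$$\phi_i(\sigma)=\max\{L_i(S_k): i\in S_k\}.\tag{4}$$

We write $\mathrm{Pay}(\sigma)=\sum_i\phi_i(\sigma)$ for its total payment.

**Example 2.** Let $N=\{A,B,C\}$, with value 1 for coalitions containing $A$ and at least one other player, and 0 otherwise. This game is unsolvable (Ge et al. 2024), and its Shapley value is $(2/3,1/6,1/6)$. In $\{A,B\}$ and $\{A,C\}$ both floors are $1/2$. In $N$ the floor of $A$ is $2/3$. All other floors are zero. The final shares are as follows.

| Last player | $A$ | $B$ | $C$ | Total |
|---|---|---|---|---|
| $A$ | 2/3 | 0 | 0 | 2/3 |
| $B$ | 2/3 | 0 | 1/2 | 7/6 |
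| $C$ | 2/3 | 1/2 | 0 | 7/6 |

Computing the floors does not require listing orders. The distribution of $\phi_i$ on $\Pi(S)$ has at most $2^{|S|}$ atoms, and (3) obtains it from the distributions for the sets $S-j$. This takes $3^n\,\mathrm{poly}(n)$ arithmetic operations in total, which is exponential in $n$ but polynomial in the number of coalitions.

### Properties

**Theorem 2.** FVS is an online mechanism that satisfies OIR, SF, I4EA and MOS on every monotone game.

Without BB, these four properties alone are easy to meet. By (1), it suffices to pay each $i\in S$ a further $\mathrm{MC}_i(S)/|S|$ when the coalition becomes $S$. Our main theorem says that FVS meets them with the least possible deviation.

**Theorem 3.** On every monotone game, FVS is fairest. Moreover, every OIR and SF scheme $\psi$ satisfies

$$D(\psi)\ \ge\ D(\phi)+\mathbb E_\pi\|\psi(\pi)-\phi(\pi)\|^2\tag{5}$$

and, for every player $i$,

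$$\min_\pi\psi_i(\pi)\le\min_\pi\phi_i(\pi),\qquad \max_\pi\phi_i(\pi)\le\max_\pi\psi_i(\pi).\tag{6}$$

By (5), every OIR and SF scheme of minimum distance pays the final shares of FVS in every order. By (6), FVS also minimizes each player's worst deviation and maximizes her guaranteed share. The theorem applies to each local game, so FVS is optimal whenever the arrivals stop. In particular, once the budget is balanced in expectation, neither I4EA nor ignorance of the future costs any fairness.

We next bound the organizer's risk. For $i\ne j$, measure the interaction of the two players by

$$\beta_{ij}=\max_{T\supseteq\{i,j\}}\big|\mathrm{MC}_i(T)-\mathrm{MC}_i(T-j)\big|.$$

Note that $\beta_{ij}=\beta_{ji}$, and put $\beta_j=\sum_{i\neq j}\beta_{ij}$.

**Theorem 4.** Let $v$ be monotone with $v(N)>0$, and let $\pi$ be uniformly random. Then $\mathbb E[\mathrm{Pay}(\pi)]=v(N)$, and the following hold.

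(a) For every $\lambda\ge0$, $\ \Pr[\mathrm{Pay}(\pi)\ge(1+\lambda)v(N)]\le e^{-\lambda}$.

(b) For every $t>0$, $\ \Pr[\,|\mathrm{Pay}(\pi)-v(N)|\ge t\,]\le2\exp\big(-t^2/(8\sum_j\beta_j^2)\big)$.

For instance, suppose the players pool resource vectors $x_i$ of norm at most 1, and $v(S)=F(\frac1n\sum_{i\in S}x_i)$. If $F$ is $C^2$ with Hessian of operator norm at most $\kappa$, then $\beta_{ij}\le\kappa/n^2$. The bound in (b) becomes $2\exp(-nt^2/(8\kappa^2))$.

On several standard classes there is no risk at all. Recall that $v$ is *submodular* if each $\mathrm{MC}_i(S)$ is non-increasing in $S$, and *supermodular* if each is non-decreasing.

**Theorem 5.** FVS satisfies BB on each of the following classes of monotone games.

(a) Submodular games. Each player receives her marginal contribution.

(b) Supermodular games. Each player receives her Shapley value.

(c) Symmetric games $v(S)=f(|S|)$. After $s$ arrivals, the $p$th player holds $\hat f(p)-\hat f(p-1)$, where $\hat f$ is the least concave majorant of $f$ on $\{0,\dots,s\}$.

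(d) 0-1 games whose minimal coalitions of value 1 are the circuits of a matroid. These are the only 0-1 games on which FVS satisfies BB.

On these classes, FVS is therefore optimal in the original model with exact budget balance, and the optimal final shares are unique. The rules in (a) and (b) are classical, and (c) is ironing in the sense of Myerson (1981). The new conclusion for (a) and (c) is that no OIR and SF scheme is fairer to even one player.

## The Proofs

### Finite Approximation Forces Overspending

Call $i$ *insurable* in a game on $S$ if some BB, OIR, SF and I4EA scheme pays her exactly $\mathrm{SV}_i(S)$ after every order of $S$. Insurability is preserved when we add an additive game $\eta(T)=\sum_{j\in T}\eta_j$ with all $\eta_j\ge 0$, since we can add $\eta_j$ to every share of $j$.

**Lemma 1.** Let $w$ be a game on $S$, with $|S|\ge2$, whose singleton values are positive and distinct. Let $i$ be insurable in $w$. Then there is an ideal game $w'$ on $S\cup\{z\}$ with $w'_{|S}=w$ and the following property. Any scheme for $w'$ that is OIR and SF with distance zero pays $i$ exactly $\mathrm{SV}_i(S)$ after every order of $S$.

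*Proof.* In this proof, $\mathrm{SV}$ refers to $w$. Let $\psi$ be a scheme that insures $i$. Every order of a subset of $S$ extends to an order of $S$. So OIR gives $\psi_i\le\mathrm{SV}_i(S)$ at all times, and SF gives $\mathrm{SV}_i(S-j)\le\mathrm{SV}_i(S)$. By (2),

$$\mathrm{SV}_j(S-i)\le\mathrm{SV}_j(S)\qquad(j\in S-i).\tag{7}$$

Put $U=(S-i)\cup\{z\}$ and $K=w(S)$, and define

$$w'(T)=w(T-z)+|U|\,K\cdot\mathbf 1[U\subseteq T].$$

Only $U$ and $S\cup\{z\}$ contain $U$. In these two local games, the second term adds $K$ to the Shapley value of each member of $U$. The Shapley value of $i$ in $w'$ remains $\mathrm{SV}_i(S)$.

On these two coalitions, pay the Shapley values of the local game of $w'$. On every other coalition, delete $z$ from the order, apply $\psi$, and pay $z$ nothing. This scheme is BB, SF and I4EA on each coalition. MOS is vacuous because all singleton values of $w'$ differ.

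For OIR it suffices to consider one arrival. There are three cases.

- If neither the old nor the new coalition contains $U$, OIR is inherited from $\psi$.
- If only the new coalition contains $U$, each member of $U$ had at most $K$ and now has at least $K$. Player $i$, if present, had at most $\mathrm{SV}_i(S)$ and now has exactly that.
- The step from $U$ to $S\cup\{z\}$ is covered by (7), and $z$ keeps $K$.

Thus $w'$ is ideal.

Finally, take any OIR and SF scheme for $w'$ with distance zero, and let $z$ arrive after $\sigma\in\Pi(S)$. Player $i$ ends with $\mathrm{SV}_i(S)$, so she has at most this after $\sigma$. By SF on $S$, equality holds for every $\sigma$. ∎

*Proof of Theorem 1(a).* We perturb an example of Ge, Zhang and Zhao (2026). On $\{A,B,C,D\}$, let $u(ABC)=u(ABD)=9$ and $u(ABCD)=10$, with all other values zero. The Shapley value is $(4,4,1,1)$.

We show that $A$ is insurable. On $ABC$ and $ABD$, pay 3 to each member, and on the other proper coalitions pay nothing. On the grand coalition, pay $A$ the amount 4 and divide the rest as follows.

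- If $A$ arrives after both $C$ and $D$, pay 6 to $B$.
- Otherwise, pay 3 to $B$ and 3 to the earlier of $C$ and $D$.

BB and OIR are immediate. The first case has probability $1/3$, which gives SF. The shares of $A$ and $B$ do not change when they move. Player $C$ is paid exactly when $D$ follows both $A$ and $C$, so delay cannot help her. The same holds for $D$, which gives I4EA. By symmetry, $B$ is also insurable.

Add an additive game $\eta$ with distinct positive weights of total less than 1. Apply Lemma 1 to $u+\eta$, once for $A$ and once for $B$. An online mechanism cannot distinguish the two resulting ideal games before $z$ arrives. If it is OIR and SF with distance zero on both, it pays $A$ and $B$ at least 4 each in every order of $ABCD$.

By SF on $ABC$ and OIR, player $C$ has at least 3 in some order of $ABCD$ ending with $D$. In that order the total is at least 11, while the value is less than 11. ∎

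*Proof of Theorem 1(b).* **The game.** The players form disjoint *teams* of three, called $X_1,\dots,X_{2^R}$ and $Y_1,\dots,Y_R$. Put $V_0=\emptyset$ and $V_r=X_1\cup\dots\cup X_{2^r}$ for $1\le r\le R$. Let $g(T)=1$ if $T\supseteq V_r\cup Y_r$ for some $r\ge1$, and $g(T)=0$ otherwise. Define

$$w(T)=g(T)+\sum_{\text{teams }Q\subseteq T}\varepsilon(Q),\qquad \varepsilon(X_m)=\frac1{3m^2},\quad \varepsilon(Y_r)=\frac1{3\cdot2^r}.$$

The numbers $\varepsilon(Q)$ sum to less than $0.9$. Let $v=w+\eta$, where $\eta$ is additive with distinct positive weights of total less than $0.1$. Then $v(N)<2$.

Let $N_r=V_R\cup Y_r\cup\dots\cup Y_R$. Fix $r\geq1$ and $i\in V_r$. We show that $i$ is insurable in $w_{|N_r}$. In the next two steps, $\mathrm{SV}$ and $\mathrm{MC}$ refer to $w$.

**An inequality.** For $T\subseteq N_r$ and $j\in T-i$, put $d_j(T)=\mathrm{SV}_i(T)-\mathrm{SV}_i(T-j)$ if $i\in T$, and $d_j(T)=0$ otherwise. We claim that

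$$0\le d_j(T)\le\mathrm{MC}_j(T).\tag{8}$$

Assume $i\in T$, and let $Q$ be the team of $j$. If $Q\not\subseteq T$, then $j$ contributes nothing to any subset of $T$, and both quantities vanish. So assume $Q\subseteq T$.

Let $P$ consist of $i$ and her predecessors in a random order of $T$. Every subset of $N_r$ on which $g=1$ contains $i$, so the marginal contribution of $i$ to $g$ is $g(P)$. With $\delta=\Pr[g(P)=1,\ g(P-j)=0]$, we get

$$d_j(T)=\delta+\tfrac13\varepsilon(Q)\mathbf 1[i\in Q],\qquad \mathrm{MC}_j(T)=g(T)-g(T-j)+\varepsilon(Q).$$

If $g(T-j)=0$, then (8) follows from $\delta\le g(T)$. Otherwise $T-j\supseteq V_s\cup Y_s$ for some $s\ge r$. Then $Q$ is disjoint from $V_s$, so $i\notin Q$. It remains to show that $\delta\le\varepsilon(Q)$.

- Suppose $Q=Y_t$, so that $t\ge r$. The event defining $\delta$ requires $P\supseteq V_t$, so $i$ is the last member of $V_t$ to arrive. Hence $\delta\le1/(3\cdot2^t)$.
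- Suppose $Q=X_m$, so that $m>2^s$. The event requires $P\supseteq X_1\cup\dots\cup X_m\supseteq V_s$, and therefore $Y_s\not\subseteq P$. So $i$ is the last of these $3m$ players, and some member of $Y_s$ comes later still. Hence $\delta\le\frac{3}{3m(3m+1)}\le\frac1{3m^2}$.

This proves (8).

**A scheme that insures $i$.** Choose a permutation $j\mapsto j'$ of $N_r-i$ that maps each player to a different member of her own team. When an arrival makes the coalition equal to $T$, make the following additional payments.

- If the newcomer is $j\ne i$, pay $d_j(T)$ to $i$ and $\mathrm{MC}_j(T)-d_j(T)$ to $j'$.
- If the newcomer is $i$, pay $\mathrm{SV}_i(T)$ to $i$, and pay $d_j(T)$ to $j'$ for each $j\in T-i$.

If $j'\notin T$, then $\mathrm{MC}_j(T)=d_j(T)=0$, so absent players receive nothing. The payments are nonnegative by (8), which gives OIR. They add up to the newcomer's marginal contribution, by (1) in the second case, which gives BB. Player $i$ holds $\mathrm{SV}_i(T)$ after every order of every $T$ containing her.

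For SF, fix $j'\in T$ and add her payments over the $|T|$ possible newcomers. If $j\in T$, the sum is $\mathrm{MC}_j(T)=\mathrm{MC}_{j'}(T)$. If $j\notin T$, it is $0=\mathrm{MC}_{j'}(T)$. Her average shares therefore satisfy recursion (1), so by induction they equal her Shapley values.

For I4EA, note that a player other than $i$ receives nothing on her own arrival. Each later payment depends only on the current coalition and the newcomer. By delaying, she loses some of these payments and leaves the rest unchanged.

**The total.** Each $i\in V_r$ is thus insurable in $v_{|N_r}$. By Lemma 1, after every order of $N_r$ the mechanism pays her exactly her Shapley value in $v_{|N_r}$. This value is at least the probability that she is last in $V_r\cup Y_r$, namely $1/(3(2^r+1))$.

Lemma 1 also shows that $v=v_{|N_1}$ is a local game of an ideal game, so the mechanism is OIR on $v$. Take an order that has $N_R\subset\dots\subset N_1=N$ among its prefixes. The total payment is at least

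$$\sum_{r=1}^R\frac{|V_r\setminus V_{r-1}|}{3(2^r+1)}\ \ge\ \sum_{r=1}^R\frac{2^{r-1}}{2^r+1}\ \ge\ \frac R3\ >\ \frac R6\,v(N).\qquad∎$$

### FVS is SF, OIR, I4EA and MOS

Let $|S|=s$. A map $\tau:\Pi(S)\to\{0,\dots,s\}$ is a *backward stopping time* if each event $\{\tau=k\}$ is determined by $S_k,S_{k+1},\dots,S_s$. Given these sets, $\sigma_k$ is a uniformly random order of $S_k$. Hence any real-valued shares $\psi$ satisfying SF obey

$$\mathbb E[\psi_i(\sigma_\tau);\,i\in S_\tau]=\mathbb E[\mathrm{SV}_i(S_\tau);\,i\in S_\tau].\tag{9}$$

This applies to the marginal contributions $m$. By (3), it also applies to the shares $\phi$ defined by (4).

**Lemma 2.** For $i\in S$,

$$L_i(S)=\min_\tau\ \mathbb E\big[m_i(\sigma)\mid i\notin S_\tau\big],$$

where $\tau$ ranges over the backward stopping times with $\tau<s$. In particular,

$$0\le L_i(S)\le\min\{\mathrm{MC}_i(S),\mathrm{SV}_i(S)\}.$$

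*Proof.* The conditioning event has probability at least $1/s$. By (9),

$$\mathbb E[m_i(\sigma);\,i\in S_\tau]=\mathbb E[\phi_i(\sigma_\tau);\,i\in S_\tau].$$

Subtract this from $\mathbb E[m_i(\sigma)]=\mathbb E[\phi_i(\sigma)]$ to obtain

$$\mathbb E[m_i(\sigma);\,i\notin S_\tau]=\mathbb E[\phi_i(\sigma);\,i\notin S_\tau]+\mathbb E[\phi_i(\sigma)-\phi_i(\sigma_\tau);\,i\in S_\tau].$$

By (4), the right side is at least $L_i(S)\Pr[i\notin S_\tau]$.

For equality, let $\tau$ be the largest $k$ with $i\in S_k$ and $L_i(S_k)>L_i(S)$, or 0 if there is none. This is a backward stopping time smaller than $s$. If $\tau\ge1$, then $i\in S_\tau$ and $\phi_i(\sigma)=\phi_i(\sigma_\tau)$. If $\tau=0$, then $\phi_i(\sigma)=L_i(S)$. So equality holds.

The lower bound on $L_i(S)$ follows from $m_i\ge0$. The upper bounds follow by taking $\tau=s-1$ and $\tau=0$. ∎

*Proof of Theorem 2.* The floors are nonnegative and depend only on the local game, so FVS is an online mechanism.

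**SF** is equation (3).

**OIR.** A new arrival adds a term to the maximum in (4).

**I4EA.** Suppose $i$ moves from position $p$ to position $q>p$. The sets $S_q,\dots,S_s$ do not change. Her share changes from $\max_{k\ge p}L_i(S_k)$ to $\max_{k\ge q}L_i(S_k)$, which is no larger.

**MOS.** Let $i$ and $j$ be symmetric in $v_{|S}$, with $i$ earlier. Each prefix $T$ containing $j$ also contains $i$. Exchanging the two players preserves $v_{|T}$, so $L_i(T)=L_j(T)$. Thus every term in the maximum for $j$ also occurs in the maximum for $i$. ∎

### FVS is Fairest

*Proof of Theorem 3.* Fix a player $i$ and an OIR and SF scheme $\psi$. For a random $\pi\in\Pi(N)$, write $\Phi=\phi_i(\pi)$ and $\Psi=\psi_i(\pi)$. Both have mean $\mathrm{SV}_i(N)$.

For $x\in\mathbb R$, let $\tau$ be the largest $k$ with $i\in S_k$ and $L_i(S_k)>x$, or 0 if there is none. This is a backward stopping time. The events $\{i\in S_\tau\}$ and $\{\Phi>x\}$ coincide. On this event $\Phi=\phi_i(\pi_\tau)$, because all later floors are at most $x$. Applying (9) to both schemes, and then OIR to $\psi$, gives

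$$\mathbb E[\Phi;\,\Phi>x]=\mathbb E[\mathrm{SV}_i(S_\tau);\,\Phi>x]=\mathbb E[\psi_i(\pi_\tau);\,\Phi>x]\le\mathbb E[\Psi;\,\Phi>x].\tag{10}$$

Therefore

$$\mathbb E(\Phi-x)^+\le\mathbb E[\Psi-x;\,\Phi>x]\le\mathbb E(\Psi-x)^+.$$

On the finitely many values of $\Phi$ and $\Psi$, any convex function equals an affine function plus a nonnegative combination of functions $t\mapsto(t-x)^+$. Since the means agree, FVS is fairest. Applying this to the convex functions $(\min\Psi-t)^+$ and $(t-\max\Psi)^+$ gives (6).

Next, integrate (10) over $x\in[0,\infty)$. As $\Phi\ge0$, this yields $\mathbb E[\Phi^2]\le\mathbb E[\Phi\Psi]$. Hence

$$\operatorname{Var}\Psi-\operatorname{Var}\Phi=\mathbb E(\Psi-\Phi)^2+2\,\mathbb E[\Phi(\Psi-\Phi)]\ge\mathbb E(\Psi-\Phi)^2 .$$

Summing over the players gives (5). ∎

### FVS Rarely Overspends

We will use a direct consequence of the uniqueness in (3).

**Observation 1.** Fix $i$ and numbers $\ell(T)$ for $T\ni i$. Suppose that for every $S\ni i$, the average of $\max\{\ell(S_k):i\in S_k\}$ over $\Pi(S)$ is $\mathrm{SV}_i(S)$. Then $\ell=L_i$, by induction on $|S|$.

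*Proof of Theorem 4.* Write $V=v(N)$ and $W=\mathrm{Pay}(\pi)$. SF gives $\mathbb E W=V$.

(a) We use a stopping argument in the style of Garsia (1973). Put $Z_{n+1}=0$ and

$$Z_k=\sum_{i\in N}\max\{L_i(S_l): l\ge k,\ i\in S_l\}\qquad(1\le k\le n).$$

The variable $Z_k$ is determined by $S_k,\dots,S_n$, and $Z_1=W$. The floors are nonnegative, so a maximum of two of them is at most their sum. This gives

$$W\le Z_{k+1}+\mathrm{Pay}(\pi_k)\qquad(1\le k\le n).$$

For $x\ge0$, let $\tau$ be the largest $k$ with $Z_k>x$, or 0 if there is none. This is a backward stopping time, and $\tau\ge1$ exactly when $W>x$. In that case $Z_{\tau+1}\le x$, so $W-x\le\mathrm{Pay}(\pi_\tau)$. Summing (9) over the players gives

$$G(x):=\mathbb E(W-x)^+\le\mathbb E[v(S_\tau);\,\tau\ge1]\le V\Pr[W>x].$$

The function $G$ is continuous and piecewise linear. It satisfies $G(0)=V$, and $G'(x)=-\Pr[W>x]$ away from its breakpoints. So $e^{x/V}G(x)$ is non-increasing, and $G(x)\le Ve^{-x/V}$. By Markov's inequality,

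$$\Pr[W\ge(1+\lambda)V]\le G(\lambda V)/V\le e^{-\lambda}.$$

(b) Fix $j$, and let $\pi^{-j}$ be $\pi$ with $j$ deleted. Consider the game $v'(T)=v(T-j)$. By Observation 1, the floor of $i\ne j$ at $T$ in this game is $L_i(T-j)$.

The marginal contributions of $i$ in $v$ and $v'$ differ by at most $\beta_{ij}$. Lemma 2 therefore gives $|L_i(T)-L_i(T-j)|\le\beta_{ij}$, and (4) gives

$$|\phi_i(\pi)-\phi_i(\pi^{-j})|\le\beta_{ij}.$$

Removing the other players one at a time shows that $|\mathrm{MC}_j(T)-v(\{j\})|\le\beta_j$ for all $T\ni j$. By Lemma 2 again, $|\phi_j(\pi)-v(\{j\})|\le\beta_j$. Hence

$$|\mathrm{Pay}(\pi)-\mathrm{Pay}(\pi^{-j})-v(\{j\})|\le2\beta_j,$$

and moving $j$ changes the total payment by at most $4\beta_j$.

Generate $\pi$ by sorting independent uniform arrival times. McDiarmid's (1989) inequality states that if changing the $j$th independent input changes a function by at most $c_j$, then the function deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum_jc_j^2)$. Taking $c_j=4\beta_j$ proves (b). ∎

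### Games on Which FVS Balances the Budget

*Proof of Theorem 5.* (a) Take $\ell(T)=\mathrm{MC}_i(T)$. Its maximum over the prefixes containing $i$ is attained on her arrival, so it equals $m_i(\sigma)$. Observation 1 applies, and marginal contributions sum to the value.

(b) Take $\ell(T)=\mathrm{SV}_i(T)$. This is non-decreasing in $T$ (Sprumont 1990), because inserting a player into an order can only raise $m_i$. Its maximum over the prefixes is $\mathrm{SV}_i(S)$. Observation 1 applies, and Shapley values sum to the value.

(c) For a coalition of size $k$, take

$$\ell(k)=\min_{0\le l<k}\frac{f(k)-f(l)}{k-l}.$$

Fix $1\le p\le s$. Let $a<p\le b$ be consecutive points at which $\hat f=f$, and let $c$ be the slope of $\hat f$ between them. The line through $(a,f(a))$ and $(b,f(b))$ lies weakly above $f$ on $\{0,\dots,s\}$. Thus $\ell(b)\ge c$, and $\ell(k)\le c$ for $a<k\le s$. It follows that

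$$\max_{p\le k\le s}\ell(k)=c=\hat f(p)-\hat f(p-1).$$

These numbers sum over $p$ to $f(s)$. A player's position is uniform, so her average share is $f(s)/s$, her Shapley value. Observation 1 applies, and BB follows.

(d) We first find the floors of an arbitrary 0-1 game. If $\mathrm{MC}_i(S)=0$, then $L_i(S)=0$ by Lemma 2.

Suppose $\mathrm{MC}_i(S)=1$. Then $\mathrm{MC}_i(T)=v(T)$ for $i\in T\subseteq S$, which is non-decreasing in $T$. As in (b), $\mathrm{SV}_i(T)\le\mathrm{SV}_i(S)$. Lemma 2 now gives $\phi_i(\sigma)\le\mathrm{SV}_i(S)$ for all $\sigma\in\Pi(S)$, and SF forces equality. Placing $i$ last shows that $L_i(S)=\mathrm{SV}_i(S)$.

The minimal coalitions of value 1 are the circuits of a matroid exactly when they satisfy the elimination axiom: for any two distinct such coalitions $C,C'$ and any $i\in C\cap C'$, we have $v((C\cup C')-i)=1$.

Assume this axiom. A coalition $S$ with some $\mathrm{MC}_i(S)=1$ then contains exactly one circuit $C$, and its floors are $1/|C|$ on $C$ and zero elsewhere. The first prefix of value 1 is such a coalition. All earlier floors are zero, and each later prefix either has the same floors or has all floors zero. So BB holds.

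Conversely, suppose the axiom fails for $C$, $C'$ and $i$. Take an order of $S=C\cup C'$ with $i$ last. All proper prefixes have value zero, so the total payment is the sum of $\mathrm{SV}_j(S)$ over the players with $\mathrm{MC}_j(S)=1$. A player $j\in C\setminus C'$ has $\mathrm{MC}_j(S)=0$ and $\mathrm{SV}_j(S)>0$. The total is therefore less than 1. ∎
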